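# Optimal learning curves for hierarchically compositional data with power-law distributed rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Power-law learning curves have been traced both to Zipf-distributed features and to hierarchical structure. For a random grammar with both properties, Cagnetta, Kang and Wyart predicted a classification error whose prefactor is exponential in the depth, and a next-token exponent that ignores the Zipf law. We prove which curves the data allow. With Zipf rules at every level and branching factor at least three, the optimal classification error equals that of a depth-one grammar, constant included, and a polynomial-time learner attains it. For binary branching, the learner is optimal within a factor of three. The input length may be any polynomial in the vocabulary size, because unknown rules act as erasures that the grammar corrects. The exponential prefactor also disappears for sparse grammars with a single Zipf level. For next-token prediction at fixed depth, with Zipf rules at every level, the optimal exponent is set by the Zipf law.

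## 1. Introduction

The test loss of large models often falls as a power of the number $P$ of training examples (Hestness et al., 2017; Kaplan et al., 2020). A theory of these *learning curves* should say which properties of the data fix the exponent and the prefactor.

One candidate is a heavy tail. If features follow Zipf's law, so that the $k$-th has probability proportional to $k^{-1-a}$, the mass of the unseen ones decays as $P^{-a/(1+a)}$ (Hutter, 2021). Another is hierarchy. In the Random Hierarchy Model (RHM) of Cagnetta et al. (2024), deeper levels of a grammar become visible as data accumulate, which also produces a power law (Cagnetta & Wyart, 2024).

Cagnetta, Kang and Wyart (2025), henceforth CKW, joined the two. They took an RHM of depth $L$ and branching factor $s$, with $v$ symbols and $m$ rules per symbol, and gave the rules of one level Zipf probabilities. From an assumption on how networks acquire rules, they derived the classification error

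$$\varepsilon(P)\simeq s^{L-1}\left(\frac{P}{v\,m^{L-1}}\right)^{-a/(1+a)},\tag{1}$$

and found it in convolutional networks. This leaves open whether (1) is imposed by the data, and what happens when every level is Zipf. We address both questions with upper and lower bounds that need no assumption on the learning process.

### 1.1. Our contributions

- When every level is Zipf and $s\ge3$, we show (Section 4) that the optimal classification error is $(c_a+o(1))(P/v)^{-a/(1+a)}$, with $c_a$ explicit. A polynomial-time learner attains it as soon as $P/v$ is polylogarithmic, at any depth with $s^L\le v^{O(1)}$. For $s=2$ the bounds match within a factor of $3$.
- For sparse grammars with any mixture of Zipf and uniform levels, including a single Zipf level as in CKW, we remove both $s^{L-1}$ and $m^{L-1}$ from (1), up to logarithms (Section 4). The bound starts at a sample size independent of $L$. If enough top levels are uniform, the error falls faster than any prescribed power of $P/v$.
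- For next-token prediction (Section 5), we bound the excess loss by $(P/v)^{-a/(1+a)}$ up to logarithms. At fixed depth with every level Zipf, no learner has a better exponent.

### 1.2. Additional related works

The closest rigorous results concern uniform rules. Ren et al. (2026) prove that layerwise gradient descent learns a non-degenerate RHM from $m^{(1+o(1))L}$ samples. Korchinski et al. (2026) recover the hierarchy below the root from $\tilde O(vm^3)$ samples, assuming a balanced and separated grammar. Balance means that every rule has probability of order $1/(vm)$, which excludes Zipf's law. Both results recover all the rules, whereas a power-law learning curve describes a learner that still misses many of them.

We take from Korchinski et al. the idea of clustering decoded tuples by their decoded neighbours, so that all levels are equally easy. Earlier uses of context to recover grammars and hierarchies include Clark & Eyraud (2007), Mossel (2016) and Malach & Shalev-Shwartz (2018). Comparing distributions through collisions is standard in property testing (Batu et al., 2000). Sclocchi et al. (2025) studied decoding of masked inputs when the grammar is known, and CKW remark that the root may survive unresolved patches. Our erasure recursion is of the kind used for concatenated codes (Forney, 1966). The new step is to perform this correction during learning, from an incomplete grammar, and to show that it gives the optimal curve.

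## 2. Notation and setup

**Hierarchical generative model.** An input $(x_1,\dots,x_d)$ lists the $d=s^L$ leaves of an $s$-ary tree. Leaves have level $0$, the root has level $L$, and every node carries a symbol in $[v]$.

i) The grammar consists of independent uniformly random injections $R_\ell:[v]\times[m]\to[v]^s$, for $\ell=1,\dots,L$. The pair $(A,k)$ is the *rule* of *rank* $k$ of the symbol $A$, and we identify it with its tuple. Rules of the same symbol are *synonyms*.

ii) The root carries a uniform label $y$. Each level-$\ell$ node independently draws a rank $k$ with probability $f^{(\ell)}_k$. If its symbol is $A$, its children receive $R_\ell(A,k)$. The resulting tree is the *derivation*.

iii) Each level is either *uniform*, $f_k=1/m$, or *Zipf*, $f_k=k^{-1-a}/\zeta_m$ with $\zeta_m=\sum_{j\le m}j^{-1-a}$. At least one level is Zipf.

**Learning setup.** A learner knows all parameters except the $R_\ell$ and receives $P$ independent examples. For classification, $\varepsilon$ is its probability of mislabelling a fresh input from the same grammar. For next-token prediction, it outputs a law $q(\cdot\mid x_{<d})$ for the last token. Its excess cross-entropy over the true conditional law is

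$$\Delta\mathcal L=\mathbb E_x\,\mathrm{KL}\big(p(\cdot\mid x_{<d})\,\|\,q(\cdot\mid x_{<d})\big).$$

Polynomial time means polynomial in $P$, $d$ and $vm$.

**Asymptotic regime.** Fix $s\ge2$, $a>0$, $\kappa\in(0,1/2]$ and $D\ge1$. We let $v\to\infty$ with

$$L\ge2,\qquad d,P\le v^D,\qquad v^\kappa\le m\le v^{s-1}.$$

If some level is uniform, we also require the grammar to be *sparse*: $m\le v^{s-1-\kappa}$. We write

$$n=P/v,\qquad\Lambda=\log v,\qquad\alpha=\frac a{1+a},\qquad c_a=\frac{\Gamma(\alpha)}{(1+a)\,\zeta(1+a)^{1/(1+a)}}.$$

Put $n_0=1$ if every level is Zipf and $n_0=m^{1+s/2}$ otherwise. Note that $L=O(\Lambda)$. Implied constants never depend on $L$, $m$ or $P$, and inequalities are meant for large $v$. "With high probability" (w.h.p.) means with probability $1-o(1)$ over the grammar, the training set and the learner's randomness.

## 3. Theoretical background

### 3.1. The mass of unseen rules

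Comparison with an integral gives, at a Zipf level,

$$\sum_{k:\,f_k<x}f_k=O(x^\alpha)\qquad\text{for all }x>0.\tag{2}$$

We also need the following version of the missing-mass asymptotics of Karlin (1967) and Hutter (2021). It is proved in Appendix A.

**Lemma 3.1.** *Let $f$ be Zipf, let $\pi$ be a law on $[v]$, and let $n\to\infty$. Consider $(1-o(1))P$ i.i.d. trials. Each records at most one rule, and records $(A,k)$ with probability $(1-o(1))\pi(A)f_k$, uniformly in $(A,k)$. Let $M$ be the sum of $\pi(A)f_k$ over the rules never recorded. Then w.h.p. $M\le(c_a+o(1))n^{-\alpha}$. If $\pi$ is uniform and $n=o(m^{1+a})$, then w.h.p. $M=(c_a+o(1))n^{-\alpha}$.*

### 3.2. Learning rules from correlations

CKW assume that a rule is acquired once its correlation with the target exceeds the sampling noise. A bottom-level rule of rank $k$ then costs $vm^{L-1}/f_k$ examples, the factor $m^{L-1}$ reflecting its distance from the label. Requiring all $s^{L-1}$ patches of an input to be known gives (1). For next-token prediction they obtain the exponent $\log(v^{s-1}/m)/(2\log m)$, whatever the value of $a$. They expect the same division of roles when every level is Zipf.

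Our learner departs from this picture in two ways. It identifies rules from their siblings, and it does not need to know every rule in an input.

## 4. Root classification

**Theorem 4.1.** *There is $C=C(a)$ such that, for every fixed $J\ge1$, a polynomial-time learner satisfies the following w.h.p. whenever $n\ge\Lambda^Cn_0$.*

*(a) $\varepsilon\le\Lambda^Cn^{-\alpha}$. If also $n\ge\Lambda^Cm^{1+a}$, then $\varepsilon=0$.*

*(b) If level $L$ is Zipf, then*

$$\varepsilon\le(c_a+o(1))\,n^{-\alpha}\quad(s\ge3),\qquad\varepsilon\le(3c_a+o(1))\,n^{-\alpha}\quad(s=2).$$

*(c) If the top $L_J$ levels are uniform, then $\varepsilon\le n^{-J}$. Here $L_J$ depends only on $J,s,a,\kappa,D$.*

*Conversely:*

*(d) If level $L$ is Zipf, $n\to\infty$ and $n=o(m^{1+a})$, then every learner, with unlimited computation, has $\varepsilon\ge(c_a-o(1))\,n^{-\alpha}$ w.h.p.*

For $s\ge3$ and every level Zipf, (b) and (d) determine the optimal curve from polylogarithmic $n$ up to the end of the power law at $n\approx m^{1+a}$.

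Throughout, we put $G=\Lambda^{11+8a}$ and choose $C$ so that $\Lambda^C=G^{18}$. We let $t$ be the least integer with $\kappa t\ge(J+2)D+2$.

### 4.1. Learning the rules level by level

For each level, the learner builds a *dictionary* of tuples, sorted into classes that stand for symbols. The most frequent tuples are called *anchors*.

Consider a descending path $u_0,\dots,u_j$, with symbols given on the siblings of $u_1,\dots,u_j$. A *chain* assigns symbols $A_0,\dots,A_j$ to the path so that, for each $i<j$, the children of $u_i$ form a rule of $A_i$. Its *top* is $A_0$.

**Decoder.** The decoder works upwards and returns a symbol or an erasure at each node. A leaf returns its token. The tuple under a node is *observed* if no child is erased. At an internal node $u$:

1. *Lookup.* If the tuple under $u$ is observed and in the dictionary, return its class.
2. *Repair.* Otherwise, examine the paths of length $t$ from $u$ whose siblings are all unerased. If one carries a chain of anchors, return its top.
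3. Otherwise, return an erasure.

Repair is a dynamic program over at most $s^t=O(1)$ paths.

**Training.** Split the data into $L$ batches of size $P'=\lfloor P/\Lambda^2\rfloor$ and a *reserve* of size $(1-o(1))P$. Put $n'=P'/v$, so that $n'\ge n/G$.

Step $\ell=1,\dots,L$ decodes batch $\ell$ up to level $\ell-1$ and inspects the leftmost level-$\ell$ node. Let $N_T$ count the examples in which the tuple $T$ is observed under that node. Then $T$ enters the dictionary if $N_T\ge G^6$, and is an anchor if $N_T\ge n'f_1^{(\ell)}G^{-10}$. At level $L$, the class of a tuple is its label.

For $\ell<L$, the *context* of an example is the list of tuples under the $s-1$ siblings of the node. It is void unless all of them are observed. Let $r=\lceil\Lambda^2\rceil$, and split the examples of each dictionary tuple into $2r$ equal blocks, discarding the remainder. For $j\le r$, compute the fraction of pairs of examples, one from block $j$ of $T$ and one from block $r+j$ of $T'$, with the same non-void context. Let $I(T,T')$ be the median of these $r$ fractions.

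Put $U=f_1^{(\ell+1)}(f_1^{(\ell)})^{s-1}$. Link two anchors if

$$I(T,T)+I(T',T')-2I(T,T')\le U/(2G).$$

The connected components are the classes. Every other dictionary tuple $T$ joins the class of the anchor $T'$ that maximises $2I(T,T')-I(T',T')$.

### 4.2. Unknown rules as erasures

Call a rule *core* if its rank is at most $K_\ell$, where $K_\ell=v^{\kappa/2}$ at Zipf levels and $K_\ell=m$ at uniform levels. In both cases

$$K_\ell/v^{s-1}\le v^{-\kappa}.\tag{3}$$

A path in a derivation is *deceptive* if, with the true sibling symbols, it carries a chain of core rules whose top is not the true symbol.

**Lemma 4.2.** *Over the grammar and the derivation, a fixed path $u_0,\dots,u_j$ is deceptive with probability at most $v\prod_\ell(K_\ell/v^{s-1})$. The product is over the levels of $u_0,\dots,u_{j-1}$.*

*Proof.* Condition on the label, all ranks, and the grammar above $u_0$. Fix a false top and one core rank per level, and reveal the injections downwards. If the candidate chain and the derivation use distinct rules at some level, their tuples form a uniform pair of distinct elements of $[v]^s$. They agree at the $s-1$ sibling positions with probability $(v-1)/(v^s-1)\le v^{1-s}$. If they agree there, they differ at the remaining position, so the rules at the next level are again distinct. A union bound over tops and ranks finishes the proof. ∎

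A derivation therefore contains a deceptive path of length $t$ with probability at most $d\,s^tv^{1-\kappa t}=o(v^{-(J+1)D})$. By a union bound and Markov's inequality, w.h.p.:

(∗) No training derivation contains such a path. Given the grammar, a test derivation contains one with probability at most $n^{-J-1}$.

For the analysis we use a *guided* decoder, whose Repair accepts only chains with the true symbol as top. Suppose that the classes built so far are correct, so that we can identify them with symbols, and that all anchors are core. Then the guided decoder never returns a wrong symbol, and its output at a node depends only on the derivation from that node down. By induction on the level, it agrees with the real decoder on every derivation with no deceptive path of length $t$.

It thus suffices to analyse the learner that uses the guided decoder. On (∗) and the event of the next proposition, the two learners build the same dictionaries and tables, and their decoders differ on test mass at most $n^{-J-1}$.

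Let $\xi_\ell$ be the maximum, over symbols $A$, of the probability that a level-$\ell$ node carrying $A$ is erased. For a suitable constant $C_0$, put

$$\delta=C_0G^{8\alpha}n^{-\alpha},\qquad\tau=C_0G^{-9\alpha},\qquad\xi=2s^t\delta.$$

Since $n\ge G^{18}$,

$$\xi\le\tau=o(1),\qquad\xi\tau=O(G^{-\alpha})\,n^{-\alpha}=o(n^{-\alpha}).\tag{4}$$

**Proposition 4.3.** *W.h.p., the following hold at every level $\ell$.*

*(i) Dictionary tuples are rules, their classes are correct, and every symbol has an anchor. All anchors are core.*

*(ii) For each symbol, the rules outside the dictionary have total probability at most $\delta$, and the non-anchors at most $\tau$. Every rule with $n'f_k\ge8G^7$ is in the dictionary. At a uniform level, every rule is an anchor.*

*(iii) If $\ell<L$, then $\xi_\ell\le\xi$.*

*Proof.* We use induction on $\ell$, starting from $\xi_0=0$. Appendix B establishes a property of the grammar that holds w.h.p. Given that property and $\xi_{\ell-1}\le\xi$, Appendix C shows that (i) and (ii) fail at level $\ell$ with probability at most $e^{-\Lambda^2/2}$. It remains to deduce (iii).

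If $\ell<t$, an erasure requires an unknown rule at one of fewer than $s^t$ nodes, so $\xi_\ell\le s^t\delta$.

Let $\ell\ge t$, and condition on the top $t$ layers of rules under a level-$\ell$ node $u$. Its $s^t$ descendants at depth $t$ are then erased independently, each with probability at most $\xi_{\ell-t}$. If none is erased and all these rules are in the dictionary, Lookup decodes $u$. If exactly one is erased and all these rules are anchors, Lookup decodes the siblings of the path leading to it. The true chain then qualifies for Repair, so $u$ is decoded. Hence

$$\xi_\ell\le s^t\delta+s^{2t}\tau\,\xi_{\ell-t}+s^{2t}\xi_{\ell-t}^2.\tag{5}$$

By (4), the last two terms sum to at most $\xi/2$. ∎

The bound does not grow with $\ell$. A long input may contain many unknown rules, but their effects do not accumulate.

### 4.3. Reading the root

We now prove (a)–(c). The *root table* stores every root tuple observed in batch $L$ or in the reserve, together with its label. When a procedure below returns nothing, the classifier guesses.

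**Uniform top level.** The classifier looks up the root tuple. The table is complete, so

$$\varepsilon\le s\,\xi_{L-1}+n^{-J-1}.$$

This gives the first claim of (a) in this case.

If $t$ consecutive levels ending at $\ell$ are uniform, (5) holds without its first two terms. So if the top $jt+1$ levels are uniform,

$$s^{2t}\xi_{L-1}\le(s^{2t}\xi)^{2^j}\le n^{-\alpha2^{j-1}},$$

where we used $G^8\le n^{4/9}$. Choosing $j$ with $\alpha2^{j-1}\ge J+1$ proves (c).

**Zipf top level: inputs with an erasure near the root.** Let $h=1$ if $s\ge3$, and $h=2$ if $s=2$. If some node at depth $h$ is erased, the classifier applies Repair at the root, unguided and with paths of length $h$.

Let $\eta$ be the probability, given the grammar, that a deceptive path of length $h$ starts at the root. Lemma 4.2 gives $\mathbb E\eta\le s\,v^{2+\kappa/2-s}$ for $s\ge3$, and $\mathbb E\eta\le4v\cdot v^{\kappa/2-1}\cdot v^{-\kappa}$ for $s=2$. Both bounds are $O(v^{-\kappa/2})$, so $\eta\le\tau$ w.h.p.

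Repair is correct if exactly one depth-$h$ node is erased, the top $h$ layers use only anchors, and no such deceptive path exists. The last two conditions depend only on the top $h$ layers. These inputs therefore contribute at most

$$s^{2h}\xi^2+s^h\xi\,(s^h\tau+\eta)=o(n^{-\alpha})$$

to the error.

**Remaining inputs, $s\ge3$.** The root tuple is observed, and the classifier looks it up. A reserve example records the root rule $(y,k)$ with probability between $(1-s\xi)f_k/v$ and $f_k/v$. By Lemma 3.1, the rules absent from the table have mass at most $(c_a+o(1))n^{-\alpha}$ w.h.p. This proves (b) for $s\ge3$.

**Remaining inputs, $s=2$.** The tuples under both children of the root are observed. The classifier translates them into symbols and then consults the root table. If level $L-1$ is uniform, its dictionary is complete and we conclude as above. Otherwise we extend that dictionary, using a single occurrence per rule.

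Fix $i\in\{1,2\}$ and a tuple $T$ outside the dictionary. Take the first reserve example in which $T$ is observed under child $i$. Suppose that the other child is decoded, and that exactly one root anchor matches both that child and the label. Then translate $T$, at position $i$, into the $i$-th symbol of that anchor.

Call an example *bad* if its root rule is not an anchor, or the other child is erased, or a different core rule of the same label matches the other child. An example that is not bad gives the correct translation. Let $\eta'$ be the probability of the third event, given the grammar. Then $\mathbb E\eta'\le v^{\kappa/2-1}$, so $\eta'\le\tau$ w.h.p.

Let $\pi$ be the law of child $i$, and let $\beta(A)$ be the probability of a bad example given that this child carries $A$. Given $A$, badness is independent of the derivation under the child. So the first example showing a given rule of $A$ is bad with probability $\beta(A)$. The expected mass of the rules that are outside the dictionary, observed in the reserve, and not correctly translated is therefore at most

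$$\delta\sum_A\pi(A)\beta(A)\le\delta(\tau+\xi+\eta')=o(n^{-\alpha}).$$

By Markov's inequality, this mass is $o(n^{-\alpha})$ w.h.p.

The only other errors come from rules never observed in the reserve, under child 1, child 2 or the root. Three applications of Lemma 3.1 prove (b) for $s=2$.

Part (b) implies the first claim of (a) for a Zipf top level. Finally, if $n\ge G^{18}m^{1+a}$, Proposition 4.3(ii) puts every rule in its dictionary. Lookup then always succeeds, and $\varepsilon=0$. ∎

### 4.4. A lower bound for every learner

We prove (d). Condition on $R_1,\dots,R_{L-1}$, all training labels and ranks, the learner's randomness, and the values of $R_L$ on the root rules used in training. This fixes the classifier. On the unseen rules, $R_L$ is a uniform injection into the set $\mathcal T$ of unused tuples.

Let $\chi_T(y)$ be the probability that the classifier answers $y$ on an input generated from the root tuple $T$. Let $M_y$ be the sum of $f_k$ over the unseen rules $(y,k)$. Then

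$$\varepsilon\ge\frac1v\sum_yM_y-\frac1v\sum_{(y,k)\text{ unseen}}f_k\,\chi_{R_L(y,k)}(y).$$

The first term is $(c_a+o(1))n^{-\alpha}$ w.h.p., by Lemma 3.1. Since $\sum_y\chi_T(y)=1$, the second has conditional expectation

$$\frac1v\sum_yM_y\,\frac1{|\mathcal T|}\sum_{T\in\mathcal T}\chi_T(y)\le\frac1v\max_yM_y.$$

Every root rule with $nf_k\ge\Lambda^2$ is seen, except with total probability $v^se^{-\Lambda^2}$. By (2), we then have $\max_yM_y=O(\Lambda^2n^{-\alpha})$. Markov's inequality makes the second term $o(n^{-\alpha})$ w.h.p. ∎

## 5. Next-token prediction

**Theorem 5.1.** *(a) If $n\ge\Lambda^Cn_0$, a polynomial-time learner that uses no labels has $\Delta\mathcal L\le\Lambda^Cn^{-\alpha}$ w.h.p.*

*(b) Suppose that level $1$ is Zipf, and that either another level is Zipf or $L\ge1+1/\kappa$. If $n\ge1$ and $\Lambda s^{L-1}n=o(m^{1+a})$, then every learner has $\Delta\mathcal L\ge(s^{L-1}n)^{-\alpha}$ w.h.p.*

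At fixed depth with every level Zipf, the optimal exponent is thus $a/(1+a)$ over the whole range of the power law, up to logarithmic factors at its ends. The hierarchy does not enter it.

Let $Y_\ell$ be the tuple under the rightmost level-$\ell$ node, and let $S$ collect the first $s-1$ entries of every $Y_\ell$. The last entry of $Y_{\ell+1}$ generates $Y_\ell$, and the last entry of $Y_1$ is $x_d$. Hence $Y_L,\dots,Y_1$ is a Markov chain, whose law we call $p$. Rules are unambiguous, so $x_{<d}$ determines $S$. Given $S$, the tokens $x_{<d}$ are independent of $x_d$. Therefore $p(x_d\mid x_{<d})=p(x_d\mid S)$.

### 5.1. Prediction from the learnt grammar

Run the training steps with $J=1$, treating the whole level-$L$ dictionary as one class. No label is then needed. On each class, define a law $\hat p$ that is uniform at a uniform level and proportional to $N_T$ at a Zipf level. Mix it, with weight $1/n$, with the uniform law on $[v]^s$. The resulting laws define a Markov chain $\tilde p$.

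If every entry of $S$ is decoded, predict

$$q=(1-1/n)\,\tilde p(\cdot\mid S)+1/(nv),$$

computed by the forward algorithm. Otherwise predict the uniform law.

*Proof of (a).* At uniform levels $\hat p$ is exact. At a Zipf level $\ell<L$, fix a symbol $A$. Let $b_k$ be the expected number of examples in the batch that use $(A,k)$ at the leftmost node. Let $\hat b_k$ be the count $N_T$ of this rule if it is in the dictionary, and $0$ otherwise.

By Appendix C, $\sum_kb_k\ge n'/G$, and at most $n^{1-\alpha}$ rules of $A$ are in the dictionary. By (9), each of these satisfies $|\hat b_k^{1/2}-b_k^{1/2}|\le\Lambda+s\xi\,b_k^{1/2}$. Consequently

$$\frac{\|\sqrt{\hat b}-\sqrt b\|_2^2}{\|\sqrt b\|_2^2}\le\delta+2s^2\xi^2+\frac{2\Lambda^2Gn^{1-\alpha}}{n'}=O(G^8n^{-\alpha}).$$

Summing numerator and denominator over labels gives the same bound at the root.

Normalising the two vectors at most doubles their relative distance, and the mixing moves $\sqrt{\hat p}$ by at most $\sqrt{2/n}$. So each transition law of $\tilde p$, and its initial law, is within squared Hellinger distance $O(G^8n^{-\alpha})$ of the true one.

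We use the following inequality (Birgé & Massart, 1998): if probability vectors satisfy $\mu\le V\nu$ pointwise, then $\mathrm{KL}(\mu\|\nu)\le(2+\log V)\|\sqrt\mu-\sqrt\nu\|_2^2$. Here $V=nv^s$, and the chain rule gives

$$\mathbb E_S\,\mathrm{KL}\big(p(\cdot\mid S)\,\|\,\tilde p(\cdot\mid S)\big)\le\mathrm{KL}(p\|\tilde p)=O(L\Lambda G^8n^{-\alpha}).$$

The final mixing adds at most $2/n$. The decoder fails to return $S$ with probability at most $sL\xi+n^{-2}$, and the divergence on those inputs is at most $\log(nv)=O(\Lambda)$. The total is $O(\Lambda^2G^8n^{-\alpha})\le\Lambda^Cn^{-\alpha}$. ∎

### 5.2. The cost of unseen rules

*Proof of (b).* Put $k_*=\lceil(\Lambda s^{L-1}n)^{1/(1+a)}\rceil=o(m)$. Let $k_\ell$ be the rank at the rightmost level-$\ell$ node of the test derivation. Condition on the event $k_*<k_1\le2k_*$, whose probability is of order $k_*^{-a}$ for every grammar. We show that, with probability $1-o(1)$ over all sources of randomness,

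$$q(x_d\mid x_{<d})\le v^{-1/2}\qquad\text{and}\qquad p(x_d\mid x_{<d})\ge v^{-1/4}.\tag{6}$$

**The last rule is new.** Let $\pi_u$ be the law of the symbol at a node $u$ with parent $u'$, given the grammar. At every level, $\sum_kf_k^2\le f_1\le\rho:=1/(1+2^{-1-a})<1$.

Two independent derivations either use the same rule at $u'$, or use distinct rules. In the second case their symbols at $u$ agree with probability at most $1/v$ over the grammar. Thus $\mathbb E\|\pi_u\|_2^2\le\rho\,\mathbb E\|\pi_{u'}\|_2^2+1/v$, and so $\mathbb E\|\pi_u\|_2^2=O(1/v)$ for all $u$.

By Cauchy–Schwarz, a given level-1 training node uses the last rule of the test derivation with probability $O(k_*^{-1-a}/v)$. Another level-1 node of the test derivation uses it with probability at most $k_*^{-1-a}$. So this rule occurs elsewhere with probability

$$O\big(s^{L-1}(n+1)k_*^{-1-a}\big)=O(1/\Lambda).$$

**The learner cannot guess it.** The expected number of other level-1 nodes, in training or test, with rank above $k_*$ is $O(Ps^{L-1}k_*^{-a})=O(vk_*/\Lambda)$. With probability $1-o(1)$, the other nodes therefore use at most $2vk_*\le v^s/2$ distinct rules.

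Condition on all labels and ranks, on $R_2,\dots,R_L$, on the learner's randomness, and on the values of $R_1$ at those rules. If the last rule is new, its tuple is uniform over at least $v^s/2$ possibilities. For each choice of its first $s-1$ entries, at most $\sqrt v$ last entries have $q>v^{-1/2}$. On these events, the first inequality in (6) fails with probability at most $2v^{-1/2}$.

**The true law predicts it.** With probability $1-O(L/\Lambda^2)$, we have $k_\ell\le\Lambda^{2/a}$ at all Zipf levels $\ell\ge2$. Fix such ranks and the label $y$.

A *rival* is a different sequence $(y',k'_L,\dots,k'_1)$ that generates the same $S$ along the rightmost path. Its relative weight is $w=\prod_\ell f^{(\ell)}_{k'_\ell}/f^{(\ell)}_{k_\ell}$, and

$$p(x_d\mid S)\ge\Big(1+\sum_{\text{rivals}}w\Big)^{-1}.$$

Suppose that the highest level at which a sequence uses a different rule is $j$. As in Lemma 4.2, it is a rival with probability at most $v^{-(s-1)j}$. With $\theta=1/(1+a)$, it follows that

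$$\mathbb E\sum_{\text{rivals}}w^\theta\le\sum_{j=1}^L\prod_{\ell\le j}\gamma_\ell+v\prod_{\ell\le L}\gamma_\ell,\qquad\gamma_\ell=v^{1-s}\sum_{k'}\big(f^{(\ell)}_{k'}/f^{(\ell)}_{k_\ell}\big)^\theta.$$

At a uniform level, $\gamma_\ell\le v^{-\kappa}$. At a Zipf level, $\gamma_\ell\le k_\ell(1+\log m)v^{1-s}$. This is at most $s\Lambda$ for $\ell=1$, and at most $s\Lambda^{1+2/a}/v$ for $\ell\ge2$.

By the hypothesis on the levels, the expectation is at most $\Lambda^{O(1)}$. Since $\sum w\le(\sum w^\theta)^{1/\theta}$, Markov's inequality gives the second inequality in (6).

**Conclusion.** By Markov's inequality again, w.h.p. (6) holds on at least half of the test mass with $k_*<k_1\le2k_*$. The function $\psi(z)=z-1-\log z$ is nonnegative, and $\mathrm{KL}(p\|q)\ge\mathbb E_p\,\psi(q/p)$. On (6) we have $\psi(q/p)\ge\Lambda/4-1$. Hence

$$\Delta\mathcal L=\Omega(\Lambda k_*^{-a})=\Omega\big(\Lambda^{1-\alpha}(s^{L-1}n)^{-\alpha}\big).\qquad∎$$

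## 6. Conclusions

When every level is Zipf, the optimal exponent is $a/(1+a)$ for classification and, at fixed depth, for next-token prediction. The first statement agrees with what CKW expected for trained networks. The second shows that their hierarchy-controlled exponent does not describe the optimal curve.

For classification with $s\ge3$, depth has no cost at leading order. Sibling contexts reveal the frequent rules of every level, and these rules repair the gaps left by the rare ones. Only unseen rules at the root matter. In the regimes covered here, the factors $s^{L-1}$ and $m^{L-1}$ in (1) belong to a particular way of learning and are not imposed by the data.

## Limitations

Our learner is an explicit algorithm. We do not show that gradient descent matches it, so our results are compatible with the experiments of CKW. The statements are asymptotic, and the powers of $\Lambda$ are large.

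With uniform levels we need sparsity, so the upper bounds do not cover the classification experiments of CKW with $m=v^{s-1}$ and one Zipf level. In the mixed case, the onset $n_0$ precedes the end of the Zipf tail only if $a>s/2$. Otherwise Theorem 4.1(a) gives zero error from the onset.

The exact constant for $s=2$ remains open. So does the factor $s^{\alpha(L-1)}$ between the two next-token bounds at growing depth.

## References

Batu, T., Fortnow, L., Rubinfeld, R., Smith, W., White, P. Testing that distributions are close. FOCS, 2000.

Birgé, L., Massart, P. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli* 4, 1998.

Cagnetta, F., Kang, H., Wyart, M. Learning curves theory for hierarchically compositional data with power-law distributed features. arXiv:2505.07067, 2025.

Cagnetta, F., Petrini, L., Tomasini, U., Favero, A., Wyart, M. How deep neural networks learn compositional data: the Random Hierarchy Model. *Phys. Rev. X* 14, 2024.

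Cagnetta, F., Wyart, M. Towards a theory of how the structure of language is acquired by deep neural networks. arXiv:2406.00048, 2024.

Clark, A., Eyraud, R. Polynomial identification in the limit of substitutable context-free languages. *JMLR* 8, 2007.

Forney, G. D. *Concatenated Codes*. MIT Press, 1966.

Hestness, J., et al. Deep learning scaling is predictable, empirically. arXiv:1712.00409, 2017.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA* 58, 1963.

Hutter, M. Learning curve theory. arXiv:2102.04074, 2021.

Kaplan, J., et al. Scaling laws for neural language models. arXiv:2001.08361, 2020.

Karlin, S. Central limit theorems for certain infinite urn schemes. *J. Math. Mech.* 17, 1967.

Korchinski, D., Favero, A., Wyart, M. Learn from your own latents and not from tokens: a sample-complexity theory. arXiv:2605.27734, 2026.

Malach, E., Shalev-Shwartz, S. A provably correct algorithm for deep learning that actually works. arXiv:1803.09522, 2018.

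Mossel, E. Deep learning and hierarchal generative models. arXiv:1612.09057, 2016.

Ren, Y., Dandi, Y., Krzakala, F., Lee, J. D. Provable learning of Random Hierarchy Models and hierarchical shallow-to-deep chaining. arXiv:2601.19756, 2026.

Sclocchi, A., Favero, A., Levi, N. I., Wyart, M. Probing the latent hierarchical structure of data via diffusion models. ICLR, 2025.

## Appendix A. Asymptotics of the missing mass

We prove Lemma 3.1. Let $\mathcal M(x)=\sum_{k\le m}f_ke^{-xf_k}$. As a function of real $k>0$, the summand is unimodal with maximum $1/(ex)$. The sum therefore differs from the integral over $(0,m)$ by at most $1/x$.

The substitution $z=xf_k$ shows that the integral over $(0,\infty)$ equals $\Gamma(\alpha)x^{-\alpha}/\big((1+a)\zeta_m^{1/(1+a)}\big)$. The integral over $(m,\infty)$ is at most $m^{-a}/a$. Hence, uniformly in $x>0$,

$$c_ax^{-\alpha}-1/x-m^{-a}/a\le\mathcal M(x)\le(c_a+o(1))x^{-\alpha}+1/x.$$

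By concavity, $\sum_A\pi(A)^{1-\alpha}\le v^\alpha$. Therefore

$$\mathbb EM\le\sum_A\pi(A)\,\mathcal M\big((1-o(1))P\pi(A)\big)\le(c_a+o(1))n^{-\alpha}+O(1/n).$$

If $\pi$ is uniform, all recording probabilities are $O(1/v)$, so $\mathbb EM\ge\mathcal M((1+o(1))n)$. This matches the upper bound when $n=o(m^{1+a})$.

The events that two distinct rules go unrecorded are negatively correlated, since $1-z-z'\le(1-z)(1-z')$. Writing $z=\pi(A)f_k$ and summing over rules,

$$\operatorname{Var}M\le\sum z^2e^{-Pz/2}\le\frac4P\sum ze^{-Pz/4}=O(n^{-\alpha}/P)=o(n^{-2\alpha}).$$

Chebyshev's inequality completes the proof. ∎

## Appendix B. Statistics of sibling symbols

Let $W_\ell(A)/v$ be the probability that the leftmost level-$\ell$ node carries $A$. Then $W_L\equiv1$, $\sum_AW_\ell(A)=v$, and

$$W_\ell(A)=\sum_{B,k}W_{\ell+1}(B)\,f_k^{(\ell+1)}\,\mathbf 1\{R_{\ell+1}(B,k)\text{ starts with }A\}.$$

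Let $\bar q_A$ be the law of the $s-1$ sibling symbols of this node, given $A$. If $(A,\mathbf b)=R_{\ell+1}(B,k)$, then

$$\bar q_A(\mathbf b)=W_{\ell+1}(B)f_k^{(\ell+1)}/W_\ell(A).\tag{7}$$

If $(A,\mathbf b)$ is not a rule, then $\bar q_A(\mathbf b)=0$.

**Lemma B.1.** *There is a constant $c>0$ such that, w.h.p., for all $1\le\ell<L$ and $A\ne A'$, with $f=f^{(\ell+1)}$,*

$$c\Lambda^{-2-4a}\le W_\ell(A)\le\Lambda^2,\qquad\|\bar q_A\|_\infty\le c^{-1}\Lambda^{4+4a}f_1,\qquad\|\bar q_A-\bar q_{A'}\|_2^2\ge c\Lambda^{-10-8a}f_1.$$

*Proof.* **No symbol is too frequent.** Put $\lambda=1/\Lambda$, $g(z)=e^z-1-z$ and $\phi_\ell=v^{-1}\sum_Ag(\lambda W_\ell(A))$. Recall that $\sum_kf_k^2\le\rho<1$.

Any $j$ given rules all start with $A$ with probability at most $v^{-j}$. We expand $e^{\lambda W_\ell(A)}$ as a product over rules, and use $g(f_kz)\le f_k^2g(z)$ for $z\ge0$. This gives

$$\mathbb E\big[e^{\lambda W_\ell(A)}\mid W_{\ell+1}\big]\le\exp\Big(\frac1v\sum_{B,k}\big(e^{\lambda f_kW_{\ell+1}(B)}-1\big)\Big)\le e^{\lambda+\rho\phi_{\ell+1}}.$$

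Let $\bar\phi=(1-\rho)/4$. Since $g(z)\le z^2$ on $[0,1]$, the condition $\phi_{\ell+1}\le\bar\phi$ implies

$$\mathbb E[\phi_\ell\mid W_{\ell+1}]\le\rho\phi_{\ell+1}+(\lambda+\phi_{\ell+1})^2\le\tfrac{1+\rho}2\phi_{\ell+1}+2\lambda^2.$$

Starting from $\phi_L\le\lambda^2$, induction gives

$$\mathbb E\big[\phi_\ell\,\mathbf 1\{\phi_j\le\bar\phi\text{ for all }j>\ell\}\big]\le4\lambda^2/(1-\rho).$$

So some $\phi_\ell$ exceeds $\bar\phi$ with probability $O(L\lambda^2)=o(1)$. Otherwise $g(\lambda W_\ell(A))\le v/4$ for all $\ell$ and $A$, which forces $W_\ell(A)\le\Lambda^2$.

**No symbol is too rare.** Condition on the grammar above level $\ell+1$, and suppose that $W_{\ell+1}\le\Lambda^2$. At least $v/(2\Lambda^2)$ symbols $B$ then have $W_{\ell+1}(B)\ge1/2$. Call their rules of rank at most $H$ *heavy*, where $H=\lceil\Lambda^4\rceil$ if $f$ is Zipf and $H=m$ if $f$ is uniform.

The number $N$ of heavy rules starting with $A$ is hypergeometric, with mean at least $H/(2\Lambda^2)\ge\Lambda^2/2$. The Chernoff bound holds for sampling without replacement (Hoeffding, 1963). It gives $N\ge H/(4\Lambda^2)$, except with probability $e^{-\Lambda^2/16}$. In that case

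$$W_\ell(A)\ge Hf_H/(8\Lambda^2)\ge c\Lambda^{-2-4a}.$$

The bound on $\|\bar q_A\|_\infty$ now follows from (7).

**Separation.** Condition also on which rules start with $A$ and on their tuples. Let $\mathbf b_1,\dots,\mathbf b_N$ be the endings of the heavy ones. The remaining rules are placed uniformly among the $(v-1)v^{s-1}$ tuples that do not start with $A$.

By (3), any $j$ given tuples $(A',\mathbf b_i)$ are all core rules with probability at most $(2v^{-\kappa})^j$. At least half of the $N$ tuples are therefore core rules with probability at most $2^N(2v^{-\kappa})^{N/2}\le e^{-\Lambda^2}$. A union bound covers all $\ell$, $A$ and $A'$.

Take an $i$ for which $(A',\mathbf b_i)$ is not a core rule. By (7), $\bar q_A(\mathbf b_i)\ge f_H/(2\Lambda^2)$. On the other hand, $\bar q_{A'}(\mathbf b_i)$ is zero if $f$ is uniform, and at most $\Lambda^{O(1)}v^{-\kappa/2}$ if $f$ is Zipf. In both cases the difference is at least $f_H/(4\Lambda^2)$. Thus

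$$\|\bar q_A-\bar q_{A'}\|_2^2\ge\frac H{8\Lambda^2}\cdot\frac{f_H^2}{16\Lambda^4}\ge c\Lambda^{-10-8a}f_1.\qquad∎$$

## Appendix C. One step of the learner

We prove parts (i) and (ii) of Proposition 4.3 at level $\ell$. Fix a grammar satisfying Lemma B.1 and the outcome of the earlier steps, with $\xi_{\ell-1}\le\xi$. Batch $\ell$ is independent of these steps. Write $f=f^{(\ell)}$.

Let $\sigma(T)$ be the probability that the tuple under a node using the rule $T$ is observed. Then $\sigma(T)\ge1-s\xi\ge1/2$. Also $1/G\le W_\ell\le G$. The anchor threshold satisfies

$$n'f_1G^{-10}\ge G^7f_1n_0\ge G^6.\tag{8}$$

**Counts.** Only rules are ever observed. For $T=R_\ell(A,k)$, the count $N_T$ is binomial with mean

$$\bar N_T=n'W_\ell(A)f_k\,\sigma(T)\in[\,n'f_k/(2G),\ n'f_kG\,].$$

The Chernoff exponent $z\log(z/\bar N_T)-z+\bar N_T$ is at least $(\sqrt z-\sqrt{\bar N_T})^2$. So, except with probability $2v^se^{-\Lambda^2}$, every rule satisfies

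$$\big|\sqrt{N_T}-\sqrt{\bar N_T}\big|\le\Lambda.\tag{9}$$

For any threshold $z\ge G^6$, it follows that $\bar N_T\ge4z$ implies $N_T\ge z$, and that $N_T\ge z$ implies $\bar N_T\ge z/4$. This has three consequences.

- Rules with $n'f_k\ge8G^7$ enter the dictionary. Dictionary rules have $n'f_k\ge1$, hence $k\le n^{1-\alpha}$ at a Zipf level.
- Rules with $f_k\ge8f_1G^{-9}$ are anchors. These include every rule of rank one, and every rule of a uniform level.
- Anchors have $f_k\ge f_1G^{-11}/4$. At a Zipf level their ranks are at most $4G^{11}$, so they are core.

With (2) and $n'\ge n/G$, this proves (ii). It also proves all of (i) except the correctness of the classes for $\ell<L$.

**Contexts.** Given the symbol $A$ of the inspected node, its context is independent of the derivation under that node. Condition on the tuple observed at the node, if any, in each example. The contexts are then independent, and those of a rule of $A$ have a law that depends only on $A$. Its non-void part is

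$$q_A(T_2,\dots,T_s)=\bar q_A(B_2,\dots,B_s)\prod_{j=2}^sf_{k_j}\sigma(T_j),\qquad T_j=R_\ell(B_j,k_j).$$

At both kinds of level, $\sum_kf_k^2\ge f_1/\zeta(1+a)$. Lemma B.1 and the choice of $G$ therefore give

$$\|q_A\|_\infty\le GU,\qquad\|q_A-q_{A'}\|_2^2\ge U/G\quad(A\ne A').\tag{10}$$

**Collisions.** Let $T$ be a dictionary rule of $A$ and $T'$ an anchor of $A'$, allowing $A=A'$ and $T=T'$. We first check that $N_TN_{T'}\ge G^6/U$.

At a uniform level both rules are anchors, so (8) gives $N_T,N_{T'}\ge G^7m^{s/2}$, while $U\ge m^{-s}$. At a Zipf level, $N_T\ge G^6$ and $U=\Omega(1/n_0)$, so (8) gives $N_{T'}\ge1/U$.

The block sizes $b\ge N_T/G$ and $b'\ge N_{T'}/G$ thus satisfy $b,b'\ge G^5$ and $bb'\ge G^4/U$. Each collision fraction has mean $\langle q_A,q_{A'}\rangle$. Two collision indicators are independent unless they share an example, so by (10) the variance is at most

$$(GU)^2\Big(\frac1b+\frac1{b'}\Big)+\frac{GU}{bb'}\le\frac{3U^2}{G^3}.$$

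By Chebyshev's inequality, a fraction deviates from its mean by more than $U/(10G)$ with probability at most $300/G$. The $r$ fractions use disjoint blocks and are independent. Hence

$$\big|I(T,T')-\langle q_A,q_{A'}\rangle\big|\le U/(10G),$$

except with probability $2^r(300/G)^{r/2}\le e^{-\Lambda^2}$. We take a union bound over at most $v^{2s}$ pairs.

**Classes.** The linking statistic is within $0.4\,U/G$ of $\|q_A-q_{A'}\|_2^2$. By (10), two anchors are linked exactly when they are synonyms.

For a non-anchor $T$, the score of an anchor $T'$ is within $0.3\,U/G$ of $\|q_A\|_2^2-\|q_A-q_{A'}\|_2^2$. Since $A$ has an anchor, (10) shows that the maximiser is a synonym of $T$.

All classes are therefore correct. The total failure probability of the step is at most $e^{-\Lambda^2/2}$. ∎
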